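# Direct Fidelity Estimation from a Single Second Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Flammia and Liu that the fidelity with any pure state in dimension $d$ can be estimated from a constant number of Pauli observables and $O(d)$ copies. Each sampled observable is measured exactly $d$ times. One second moment then controls both the choice of observables and the shot noise, and Markov's inequality finishes the argument. The bounds improve on the original ones, constants included, and the number of copies is no longer random. We also obtain the factor-$d$ advantage over tomography from one integration by parts, without the logarithmic loss of the original proof.

---

Direct fidelity estimation, introduced by Flammia and Liu [1] and by da Silva, Landon-Cardinal and Poulin [2], compares a laboratory state with a target without reconstructing it. The setting is a system of $n$ qubits, of dimension $d=2^n$. The target $\rho$ is known and pure, the actual state $\sigma$ is arbitrary, and the fidelity is $F=\operatorname{tr}(\rho\sigma)$. A *Pauli measurement* consumes one copy of $\sigma$ and returns the outcome $\pm1$ of one $n$-qubit Pauli observable.

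The main theorem of [1] is the following. *For every pure $\rho$ and all $\varepsilon,\delta\in(0,1)$, there is a nonadaptive procedure that, for every $\sigma$, estimates $F$ to within $2\varepsilon$ with probability at least $1-2\delta$, using $\ell$ Pauli observables and $m$ copies, where*

$$
\ell\le\Bigl\lceil\frac1{\varepsilon^2\delta}\Bigr\rceil,
\qquad
\mathbb E\,m\le 1+\frac1{\varepsilon^2\delta}+\frac{2d}{\varepsilon^2}\log\frac2\delta .
\tag{1}
$$

The proofs in [1,2] have two stages, as do the later treatments [3,4]. An ideal estimator with exact expectation values is controlled by Chebyshev's inequality. Each sampled observable is then assigned its own number of repetitions, and Hoeffding's inequality, applied conditionally on the sample, compares the real estimator with the ideal one. The two errors are added, and a further calculation bounds the random cost. Short one-stage proofs of an $O(d)$ copy bound are known for other sampling rules [5–8]. Those procedures draw a fresh observable for each copy, so they do not give a dimension-independent $\ell$.

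Here we keep the sampling rule of [1,2] and give every observable the *same* number of repetitions. An observable with a small coefficient in $\rho$ then yields a very noisy estimate, but it is sampled rarely, and the two effects cancel exactly in the second moment. The ideal estimator, the allocation of repetitions, Hoeffding's inequality and the expected-cost calculation all become unnecessary. Our estimator differs from that of [1], and it achieves the full guarantee (1) with the same kind of measurements.

Two ingredients are borrowed. Combining setting noise and shot noise in one variance is familiar from randomized measurements, for example [9]. The passage from a second moment to an exponential tail is Catoni's soft truncation [10], in the averaged form of Catoni and Giulini [11]. It plays the role that median-of-means plays in [8,12]. We prove everything we use from these methods.

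***Fidelity estimation.*** Let $W_1,\dots,W_{d^2}$ be the Pauli operators, and put $r_k=\operatorname{tr}(\rho W_k)$ and $s_k=\operatorname{tr}(\sigma W_k)$. The matrices $W_k/\sqrt d$ form an orthonormal basis, so

$$
\sum_k r_k^2=d,\qquad \sum_k s_k^2\le d,\qquad \sum_k r_ks_k=dF .
\tag{2}
$$

One round of the procedure goes as follows. Draw $k$ with probability $r_k^2/d$, measure $W_k$ on $d$ copies of $\sigma$, and let $A$ be the average outcome. Record $X=A/r_k$.

Given $k$, the average $A$ has mean $s_k$ and variance at most $1/d$. Hence $\mathbb EX=\frac1d\sum_k r_ks_k=F$, and

$$
\mathbb EX^2\le\sum_{k:\,r_k\ne0}\frac{r_k^2}{d}\cdot\frac{s_k^2+1/d}{r_k^2}
\le\frac1d\Bigl(d+\frac{d^2}{d}\Bigr)=2 .
\tag{3}
$$

Run $\ell=\lceil\log(1/\delta)/\varepsilon^2\rceil$ independent rounds, and output

$$
Y=\frac1{\varepsilon\ell}\sum_{i=1}^{\ell}\operatorname{arsinh}(\varepsilon X_i).
\tag{4}
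$$

This is the sample mean with its large terms damped. By (3) and Markov's inequality (the three lines are in Appendix A),

$$
\Pr\bigl[\,|Y-F|\ge2\varepsilon\,\bigr]\le2e^{-\ell\varepsilon^2}\le2\delta .
\tag{5}
$$

The procedure uses at most $\ell$ observables and exactly $m=d\ell$ copies. Since $\log(1/\delta)\le1/\delta$ and $\varepsilon^2<1<2\log2$,

$$
\ell\le\Bigl\lceil\frac1{\varepsilon^2\delta}\Bigr\rceil,
\qquad
m\le\frac d{\varepsilon^2}\Bigl(\log\frac1\delta+1\Bigr)\le\frac{2d}{\varepsilon^2}\log\frac2\delta .
\tag{6}
$$

This proves the theorem.

***Well-conditioned states.*** Following [1], call $\rho$ well-conditioned with parameter $\alpha$ if every nonzero $r_k$ satisfies $|r_k|\ge\alpha$. By (2), the number $N$ of nonzero $r_k$ is then at most $d/\alpha^2$. With $b$ repetitions per round in place of $d$, the computation (3) reads

$$
\mathbb EX^2\le1+\frac{N}{bd}.
\tag{7}
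$$

Thus $b=\lceil1/\alpha^2\rceil$ suffices for (5), and $m=\lceil1/\alpha^2\rceil\,\ell$. This recovers the bound $O(\log(1/\delta)/(\alpha^2\varepsilon^2))$ of [1].

***Examples: stabilizer states and the W state.*** A stabilizer state has $\alpha=1$, so one copy per round is enough. For the W state, $nr_k$ is a real number that is a sum of matrix entries from $\{0,\pm1,\pm i\}$, and so it is an integer (compare [2]). We may therefore take $\alpha=1/n$ and use $n^2$ copies per round.

***Bad events and special noise.*** Two further refinements in [1] need no separate argument here. The first truncates the target in order to bound $m$ with certainty, at the price of an extra error term. Our $m$ is fixed in advance. The second obtains $\ell=O(\log(1/\delta)/\varepsilon^2)$ under assumptions such as dephasing or depolarizing noise. Equation (5) gives this for every $\sigma$.

***Comparison with full tomography.*** Flammia and Liu complement their theorem by showing that tomography with adaptive Pauli measurements needs $\Omega(d^2/\log d)$ copies. Their proof builds a packing of states with small Pauli expectations using Lévy's lemma, simulates the measurements over a noisy channel, and invokes the converse coding theorem with feedback. Packing arguments were developed further in [13,14], and [14] obtains $\Omega(d^2)$ for nonadaptive measurements on pure states.

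A direct calculation replaces these steps. Suppose a procedure makes $t$ adaptive Pauli measurements on a Haar-random pure state $\psi$ and outputs a unit vector $\phi$. Appendix B shows that

$$
\mathbb E\,|\langle\phi|\psi\rangle|^2\le\frac{1+\sqrt t}{d}.
\tag{8}
$$

The idea is that integration by parts expresses the gain over random guessing through a sum of $t$ vectors, one for each measurement. These vectors are uncorrelated and have mean square length at most one.

Tomography with accuracy $\Delta$ means, in [1], that states with fidelity at most $1-\Delta$ lead to different outputs. We make the success probability explicit as follows. Each state has a set of correct output strings, which the procedure hits with probability at least $p$, and these sets are disjoint for states with fidelity at most $1-\Delta$.

To each output assign a pure state $\phi$ for which it is correct, or an arbitrary pure state if there is none. Whenever the procedure succeeds on $\psi$, we have $|\langle\phi|\psi\rangle|^2>1-\Delta$. So (8) gives

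$$
\sqrt t\ge p(1-\Delta)d-1 .
\tag{9}
$$

Hence $t=\Omega(d^2)$ for all fixed $p>0$ and $\Delta<1$, and fidelity estimation is cheaper by a full factor of order $d$.

***Extension to channels.*** Let $\mathcal U$ be a target unitary channel and $\mathcal E$ the actual channel. Their entanglement fidelity $F_e$ is the fidelity of their Choi states, which have dimension $d^2$, and the Choi state of $\mathcal U$ is pure. As in [1,2], one use of $\mathcal E$ on a product input simulates one Pauli measurement on its Choi state (Appendix C). Our procedure therefore estimates $F_e$ with guarantee (5), from $\ell$ pairs of input and output Paulis and exactly $d^2\ell$ uses of $\mathcal E$. By (6), this is below the bound $1+1/(\varepsilon^2\delta)+4d^2\log(4/\delta)/\varepsilon^2$ on the expected number of uses in [1].

***Clifford circuits.*** The Choi state of a Clifford circuit is a stabilizer state. Thus $\lceil\log(1/\delta)/\varepsilon^2\rceil$ uses of the channel suffice, whatever the size of the circuit.

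***Outlook.*** All the upper bounds above come from the cancellation in (3). The estimate $Y$ may be biased, and (5) already accounts for this. If an unbiased estimate is wanted, the plain mean of the same $X_i$ is one, with variance at most $2/\ell$.

The comparison with tomography concerns the two-outcome measurements of [1]. Recording a separate outcome for every qubit makes both tasks cheaper [8,15], and it would be interesting to find equally short arguments in that model.

## Appendix A: Bounding the Failure Probability

We derive (5) from $\mathbb EX=F$ and $\mathbb EX^2\le2$. For every real $x$ and either sign,

$$
e^{\pm\operatorname{arsinh}x}=\sqrt{1+x^2}\pm x\le1\pm x+\frac{x^2}2 .
$$

The rounds are independent, so

$$
\mathbb E\,e^{\pm\varepsilon\ell Y}
=\bigl(\mathbb E\,e^{\pm\operatorname{arsinh}(\varepsilon X)}\bigr)^{\ell}
\le(1\pm\varepsilon F+\varepsilon^2)^\ell
\le e^{\pm\varepsilon\ell F+\ell\varepsilon^2}.
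$$

Markov's inequality now gives

$$
\Pr\bigl[\pm(Y-F)\ge2\varepsilon\bigr]
\le e^{-2\ell\varepsilon^2}\,\mathbb E\,e^{\pm\varepsilon\ell(Y-F)}
\le e^{-\ell\varepsilon^2}.
$$

Adding the bounds for the two signs proves (5). ∎

## Appendix B: Lower Bound for Adaptive Tomography

We prove (8). The strategy is that of the van Trees inequality [16], used for quantum states by Gill and Massar [17], for few-bit observations in [18], and for adaptive tomography in [19,20]. For Haar-random pure states it reduces to an exact identity, with no local coordinates or truncated prior. None of those results is assumed.

By conditioning on its private randomness, we may take the procedure to be deterministic. If it stops early, we pad it with measurements of the identity. A record $x\in\{\pm1\}^t$ of outcomes then determines the output $\phi$ and the projectors $P_1,\dots,P_t$ onto the observed eigenspaces. Given $\psi$, this record has probability

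$$
p_x(\psi)=\prod_{j=1}^t q_j,\qquad q_j=\langle\psi|P_j|\psi\rangle .
$$

*First step.* For a record of positive probability, define

$$
v_j=\frac{P_j\psi}{q_j}-\psi,\qquad v=\sum_{j=1}^t v_j .
$$

Note that $\|v_j\|^2=1/q_j-1$. Condition on $\psi$ and the first $j-1$ outcomes, which fixes the $j$th measurement. Let $P$ range over those of its two projectors for which $q=\langle\psi|P|\psi\rangle$ is positive. An omitted projector annihilates $\psi$. The conditional means of $v_j$ and $\|v_j\|^2$ are therefore

$$
\sum_P(P\psi-q\psi)=0
\qquad\text{and}\qquad
\sum_P(1-q)\le1 .
$$

The first equation makes the cross terms in $\mathbb E\|v\|^2$ vanish, and the second then gives $\mathbb E\|v\|^2\le t$.

*Second step.* Fix a record $x$, and with it $\phi,P_1,\dots,P_t$. Let $g\in\mathbb C^d$ have the Gaussian density $\pi^{-d}e^{-\|g\|^2}$, and let $z=\langle\phi|g\rangle$ be its first coordinate in an orthonormal basis that begins with $\phi$. Since $\partial_z e^{-\|g\|^2}=-\bar z\,e^{-\|g\|^2}$, integration by parts gives $\mathbb E[\bar zh]=\mathbb E[\partial_zh]$ for every polynomial $h$ in $g$ and $\bar g$. Take $h=z\,p_x(g)$, where $p_x(g)=\prod_j\langle g|P_j|g\rangle$. Then

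$$
\mathbb E\bigl[|z|^2p_x(g)\bigr]
=\mathbb E\Bigl[p_x(g)+z\sum_{j=1}^t\langle g|P_j|\phi\rangle\prod_{i\ne j}\langle g|P_i|g\rangle\Bigr].
\tag{B1}
$$

Every term on the right vanishes where $p_x(g)=0$, because some $P_ig$ is zero there.

Write $g=R\psi$, where $\psi$ is Haar-random and independent of $R=\|g\|$. The left side of (B1) carries a factor $R^{2t+2}$ and the right side a factor $R^{2t}$. The variable $R^2$ has density proportional to $u^{d-1}e^{-u}$, so $\mathbb ER^{2t+2}=(d+t)\,\mathbb ER^{2t}$. Divide (B1) by $\mathbb ER^{2t}$ and sum over $x$. With expectations now taken over both $\psi$ and the record, we get

$$
(d+t)\,\mathbb E|\langle\phi|\psi\rangle|^2
=1+\mathbb E\Bigl[\langle\phi|\psi\rangle\sum_{j=1}^t\frac{\langle\psi|P_j|\phi\rangle}{q_j}\Bigr].
$$

Subtracting $t\,\mathbb E|\langle\phi|\psi\rangle|^2$ from both sides and using the first step,

$$
d\;\mathbb E|\langle\phi|\psi\rangle|^2
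=1+\mathbb E\bigl[\langle\phi|\psi\rangle\langle v|\phi\rangle\bigr]
\le1+\mathbb E\|v\|\le1+\sqrt t .
$$

This is (8). ∎

## Appendix C: Reducing Channels to States

This reduction comes from [1,2], and we include it for completeness. Let $|\Phi\rangle=d^{-1/2}\sum_a|a\rangle|a\rangle$, and let $J_{\mathcal E}=(\mathcal E\otimes\mathrm{id})(|\Phi\rangle\langle\Phi|)$ be the Choi state. Expanding $|\Phi\rangle$ gives

$$
\operatorname{tr}\bigl[J_{\mathcal E}\,(W_k\otimes W_{k'}^{T})\bigr]
=\frac1d\operatorname{tr}\bigl[W_k\,\mathcal E(W_{k'})\bigr].
\tag{C1}
$$

Up to known signs, the operators $W_k\otimes W_{k'}^T$ are the Pauli operators on $2n$ qubits. The right side of (C1) is the $(k,k')$ entry of the matrix of $\mathcal E$ in the orthonormal Pauli basis. So (2), applied in dimension $d^2$, shows that

$$
\operatorname{tr}(J_{\mathcal U}J_{\mathcal E})=\frac1{d^2}\operatorname{tr}(\mathcal U^\dagger\mathcal E)=F_e .
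$$

To simulate a measurement of $W_k\otimes W_{k'}^T$ on $J_{\mathcal E}$, prepare a uniformly random member of a product eigenbasis of $W_{k'}$. Apply $\mathcal E$, measure $W_k$, and multiply the outcome by the eigenvalue of the input. By linearity, the resulting sign has mean (C1). A random sign is determined in distribution by its mean, so the simulation is exact. ∎
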